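# Tile-RED: Per-Pixel Guarantees for Regularization by Denoising with Local Operators, up to Dimension Four and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-parallel algorithms for regularization by denoising (RED) are designed for large images, but their guarantees concern a residual summed over all pixels. We ask whether cores that see only a tile and a surrounding halo can make the residual at most $\varepsilon$ at *every* pixel, with a halo independent of the image size. We assume a smooth convex data-fidelity term, a nonexpansive denoiser, a finite receptive field for both, and a solution with bounded pixel values. The answer depends on the spatial dimension $d$.

For $d\le2$, we give a simple algorithm, Tile-RED, that needs $\mathrm{poly}(1/\varepsilon)$ passes at any image size. With unrestricted local computation, a polynomial halo suffices for $d=3$. For $d=4$, the optimal halo is $\exp(\varepsilon^{-\Theta(1)})$ when the denoiser may depend on position, and it remains superpolynomial for convolutional denoisers. For $d\ge5$, no size-independent halo exists, even for a fixed accuracy, one fixed convolutional denoiser, and least-squares data terms.

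## 1 Introduction

An imaging inverse problem asks for an image consistent with noisy measurements and with a prior. Plug-and-play priors [1] and regularization by denoising (RED) [2] specify the prior through a denoiser, usually a convolutional network. For large images, Sun, Liu, Sun, Wohlberg, and Kamilov proposed Async-RED [3], in which cores update image blocks without waiting for one another. They proved convergence for nonexpansive denoisers.

One would like to handle a larger image in the same time by adding cores, with an equally good result in every region. The existing theory does not provide this. It controls the mean squared residual, which allows large residuals at isolated pixels or along seams. Proposition 1 shows that such pixels do occur: Async-RED has no per-pixel rate independent of the image size.

We determine when a size-independent guarantee is possible. We assume that the denoiser and the gradient of the data term are local, and that a solution with bounded pixel values exists. We assume neither strong convexity nor contractivity. The halo needed for residual $\varepsilon$ at every pixel is as follows.

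| Dimension | Sufficient halo | Necessary halo |
|---|---|---|
| $d\le2$ | $O(\varepsilon^{-8}\log(1/\varepsilon))$, with as many passes | |
| $d=3$ | $\varepsilon^{-O(1)}$ | |
| $d=4$ | $\exp(\varepsilon^{-O(1)})$ | $\exp(\Omega(\varepsilon^{-2/3}))$ |
| $d\ge5$ | none independent of size | a constant fraction of the image width |

The upper bounds for $d=3,4$ allow unrestricted computation inside a window. The displayed lower bound for $d=4$ uses a position-dependent denoiser. For convolutional denoisers we prove $\exp(\Omega(\log^2(1/\varepsilon)))$.

The threshold has a geometric explanation. Local solutions can be joined so that their errors lie on a set of dimension $d-2$. Correcting these errors releases energy, which a nonexpansive denoiser can collect and carry far away. A residual tolerance of $\varepsilon$ lets us drain energy $F$ at a rate of about $\varepsilon\sqrt F$ per pixel traveled. This drain wins when the source has dimension at most two.

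## 2 Background

**Regularization by denoising.** Let $\Lambda\subset\mathbb Z^d$ be a finite set of pixels. An image $x$ has a vector $x_i$ of channel values at each pixel, with Euclidean norm $|x_i|$. We write $\|x\|^2=\sum_i|x_i|^2$ and $\|x\|_\infty=\max_i|x_i|$. Given a data-fidelity term $g$, a denoiser $\mathsf D$, and $\tau>0$, RED seeks a zero of
$$\mathsf G(x)=\nabla g(x)+\tau(x-\mathsf D(x)).$$
The denoiser need not come from an explicit regularizer [4]. We denote the component of $\mathsf G$ at pixel $i$ by $\mathsf G_i$.

**Tiles and halos.** The distance $|i-j|$ between pixels is the maximum coordinate difference, and $B(i,s)=\{j:|i-j|\le s\}$. A method has *halo* $H$ if its output at $i$ is determined by $i$, $\Lambda$, the numerical parameters, and the maps $\mathsf G_j$ with $j\in B(i,H)$. A randomized method may also use a shared seed. This is the notion of locality used in distributed computing [5]. It covers overlapping-tile schemes and any fixed number of passes of a local iteration.

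Overlapping tiles are standard for one evaluation of a network [6]. An equilibrium is harder to tile, because it can depend on arbitrarily distant measurements.

**Related work.** Block-coordinate and asynchronous methods for nonexpansive maps and denoising priors are analyzed through global quantities in [3, 7, 8, 9]. Componentwise guarantees are classical for contractions in the maximum norm [10]. Spatial decay of sensitivity is known under uniform conditioning assumptions [11, 12, 13]. Our assumptions provide neither property. Adding a quadratic penalty restores conditioning, but leaves a residual proportional to the size of the correction. Our main estimate bounds that correction at every pixel.

The proofs borrow several ideas: randomly shifted grids [14], the dimension threshold for branched transport [15, 16], and a phase-field energy in the style of Modica and Mortola [17]. We prove the versions that we need.

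## 3 Tile-RED

We describe the algorithms in normalized units, justified in Section 4. In these units $\mathsf G$ is $1$-cocoercive, $\mathsf G_i$ depends only on $B(i,1)$, and a zero $x^*$ satisfies $\|x^*\|_\infty\le1$. Throughout, $0<\varepsilon\le1/2$. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive constants, which in these units depend only on $d$.

A pixel $i$ is a *defect* of an image $x^0$ if $|\mathsf G_i(x^0)|>\varepsilon/8$. Both variants first construct a bounded image with few defects, and then remove the defects by soft thresholding.

### 3.1 Tile-RED using Clipping

Let $\Pi$ project each pixel onto the ball of radius $2$. Let $\mathrm{soft}_\theta$ map each pixel $v$ to $(1-\theta/|v|)_+v$, with $0$ mapped to $0$.

**Algorithm 1.** Input: $\varepsilon$ and an integer $t$.

1. *Clip.* Starting from $0$, repeat $\lceil Ct\log t\rceil$ times
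$$x\leftarrow\Pi\Big(\frac{x-\mathsf G(x)}{1+t^{-1}}\Big).$$
Call the result $x^0$.
2. *Repair.* Starting from $x^0$, repeat $\lceil Ct^2\log t\rceil$ times
$$x\leftarrow x^0+\frac{\mathrm{soft}_{\varepsilon/2}\big(x-x^0-\mathsf G(x)\big)}{1+t^{-2}}.\tag{1}$$

Each pass costs one evaluation of $\mathsf G$ and a pointwise operation.

### 3.2 Tile-RED using Blending

The second variant joins exact local solutions along seams chosen by minimum cuts. An *edge* is a pair of pixels at distance one. Set $W=\lceil C/\varepsilon\rceil$ and take $t\ge8W$. All ties are broken lexicographically.

**Algorithm 2.** Input: $\varepsilon$ and an integer $t$.

1. For each $a\in t\mathbb Z^d$, choose $u^a$ supported in $B(a,7t+1)$ with $\|u^a\|_\infty\le1$ and $\mathsf G(u^a)=0$ on $B(a,7t)$. For a probability vector $\lambda$, write $u^\lambda=\sum_a\lambda_au^a$.
2. Let $Z$ be the set of pixels $i$ such that $|\mathsf G_i(u^\lambda)|>\varepsilon/16$ for some $\lambda$ supported in $B(i,4t)$. Give each edge $e$ the weight $\#\{i\in Z:e\subset B(i,W)\}$.
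3. For each $a$, choose $\Omega_a$ with $B(a,t)\subset\Omega_a\subset B(a,3t)$ that minimizes the weight of the edges leaving it. Label each point of $\mathbb Z^d$ by the first $a$ whose set $\Omega_a$ contains it.
4. Let $\varphi_a(i)$ be the fraction of $B(i,W)$ labeled $a$. Set $x_i^0=\sum_a\varphi_a(i)u_i^a$.
5. Run the repair step of Algorithm 1.

Step 1 is feasible because a restriction of $x^*$ qualifies. We claim no running-time bound for this variant.

## 4 Convergence Analysis of Tile-RED

**Assumption 1.** The function $g$ is convex with an $L$-Lipschitz gradient, and $\mathsf D$ is nonexpansive in $\|\cdot\|$.

These are the conditions on the data term and the denoiser used in [3].

**Assumption 2.** For some integer $r\ge1$, each $\mathsf G_i(x)$ depends only on the pixels in $B(i,r)$.

This covers convolutional denoisers combined with inpainting, finite blur kernels, or block-diagonal compressive sensing with a fixed block size. It excludes the Radon transform.

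**Assumption 3.** The operator $\mathsf G$ has a zero $x^*$ with $\|x^*\|_\infty\le R$, where $R$ is known.

We call $x$ an *$\varepsilon$-solution* if
$$\|\mathsf G(x)\|_\infty\le\varepsilon(L+2\tau)R.$$
Such an image solves RED exactly after the denoiser output is offset by at most $\varepsilon(L+2\tau)R/\tau$ at each pixel. The criterion concerns the residual and does not imply closeness to $x^*$.

By Fact 1 in Supplement C, $\mathsf G/(L+2\tau)$ is $1$-cocoercive. Grouping cubes of $r^d$ pixels into single pixels and rescaling gives the units of Section 3. This changes $\varepsilon$ and distances by factors depending only on $d$ and $r$. The constants below depend only on $d$ and $r$.

**Theorem 1.** *Let Assumptions 1–3 hold with $d\le2$. Algorithm 1 with $t=\lceil C\varepsilon^{-4}\rceil$ returns an $\varepsilon$-solution. Its number of passes and its halo are $O(\varepsilon^{-8}\log(1/\varepsilon))$.*

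An ordinary image can therefore be reconstructed in time independent of its size, using one core per tile. The cores need not communicate, so delays do not affect the result (Supplement A).

**Theorem 2.** *Let Assumptions 1–3 hold. For a suitable $t$, Algorithm 2 returns an $\varepsilon$-solution with halo at most $\varepsilon^{-C}$ if $d=3$, and at most $\exp(\varepsilon^{-C})$ if $d=4$.*

The next theorem applies to all methods, whatever their computational cost.

**Theorem 3.** *In each case below there are four instances on $\{0,\dots,N-1\}^d$ such that every method with halo less than $N/8$ fails to return an $\varepsilon$-solution on one of them. A randomized method fails on one of them with probability at least $1/4$. The instances share a denoiser, have least-squares data terms, and satisfy Assumptions 1–3 with $r=\tau=1$ and $L=R=2$.*

*(a) $d\ge5$, $\varepsilon$ is a fixed positive constant, and $N$ is arbitrarily large. The denoiser is convolutional with zero padding, and its local rule does not depend on $N$.*

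*(b) $d=4$, $\varepsilon\le c$, and $N\ge\exp(c\log^2(1/\varepsilon))$. The denoiser is convolutional with zero padding.*

*(c) $d=4$, $\varepsilon\le c$, and $N\ge\exp(c\varepsilon^{-2/3})$. The denoiser depends on position.*

Finally, the unmodified algorithm has no guarantee like Theorem 1.

**Proposition 1.** *Let $d=2$ and $\gamma\in(0,1/2]$. For every $T$ there is an instance with $g=0$, $r=\tau=1$, a linear position-dependent nonexpansive denoiser, and an initial image satisfying $\|x^0-x^*\|_\infty=1$, with the following property. Batch Async-RED with stepsize $\gamma$, zero delay, and any partition into $b$ blocks has $\mathbb E\|\mathsf G(x^k)\|_\infty\ge c$ for some $k\ge bT$.*

The proofs are in Supplement B.

## 5 Conclusion

For local nonexpansive RED problems with a bounded solution, size-independent tiling at every accuracy is possible exactly in dimensions one through four. A polynomial halo suffices exactly in dimensions one through three. In two dimensions, clipping and soft thresholding give an explicit polynomial-time algorithm.

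The exponents are not optimized, and we report no experiments. It remains open whether polynomial work per pixel is possible in three dimensions, and whether convolutional denoisers can force an exponential halo in four.

# Supplementary Material

Supplement A describes the parallel execution. Supplement B contains the proofs, and Supplement C states the two cited results that they use.

## A Execution without Shared Memory

Given a method with halo $H$, divide the image into tiles of side $H$. Give each core the maps $\mathsf G_j$ within distance $H$ of its tile. The core can then compute exactly the values that a global run would produce on that tile.

For Algorithm 1, the core performs the passes on its window and discards one boundary layer after each pass. The windows have bounded overlap, so the total work grows by a constant factor. The tiles can be processed in any order.

## B Proof of Analysis

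Sections B.1 and B.2 use normalized units. Images and residuals are zero outside $\Lambda$. For $B\subset\mathbb Z^d$, let $B^+$ be the set of points within distance one of $B$. Let $\partial B$ consist of both endpoints of all edges leaving $B$. Since $\mathsf G$ is local and $1$-Lipschitz,
$$|\mathsf G_i(x)-\mathsf G_i(y)|\le3^{d/2}\max_{j\in B(i,1)}|x_j-y_j|.\tag{2}$$

### B.1 Proof of Theorem 1

We need four lemmas. The first localizes cocoercivity.

**Lemma 1.** *For all images $x,y$ and every finite $B$,*
$$\sum_{i\in B}\langle\mathsf G_i(x)-\mathsf G_i(y),x_i-y_i\rangle\ge\sum_{i\in B\setminus\partial B}|\mathsf G_i(x)-\mathsf G_i(y)|^2-\sum_{i\in\partial B}|x_i-y_i|^2.$$

*Proof.* Let $z$ equal $y$ on $B$ and $x$ elsewhere. Cocoercivity gives
$$\sum_{i\in B}\langle\mathsf G_i(x)-\mathsf G_i(z),x_i-y_i\rangle\ge\|\mathsf G(x)-\mathsf G(z)\|^2.$$
On $B\setminus\partial B$ we have $\mathsf G(z)=\mathsf G(y)$. By locality and the Lipschitz bound, the restriction of $\mathsf G(z)-\mathsf G(y)$ to $B\cap\partial B$ has norm at most that of $x-y$ on $\partial B\setminus B$. The Cauchy–Schwarz inequality finishes the proof. ∎

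**Lemma 2.** *Let $\mathsf T$ be a $q$-contraction in $\|\cdot\|$ with fixed point $x$, such that $\mathsf T_i$ depends only on $B(i,1)$. Then*
$$\|\mathsf T^k(y)-x\|_\infty\le q^k(2k+1)^{d/2}\|y-x\|_\infty.$$

*Proof.* The value of $\mathsf T^k(y)$ at $i$ is unchanged if we replace $y$ by $x$ outside $B(i,k)$. Apply the contraction bound to the modified image. ∎

The next lemma is the transport estimate behind the dimension threshold. We write $\sigma(B)=\sum_{i\in B}\sigma_i$.

**Lemma 3.** *Let $\alpha,\sigma:\mathbb Z^d\to[0,\infty)$ have finite support, let $0<\eta\le1$, and let $t\ge2$ be an integer. Suppose that*
$$\eta\sum_{i\in B}\alpha_i\le\sigma(B)+\sum_{j\in B^+\setminus B}\alpha_j^2\quad\text{for every finite }B.\tag{3}$$
*Then $\max_i\alpha_i\le\eta t^2$ under either of the following conditions.*

*(a) $\sigma(B(i,t))\le c\eta^2t^2$ for all $i$.*

*(b) $\sigma(B(i,s))\le Ks^2$ for all $i$ and $1\le s\le t$, where $K\ge1$ and $\log t\ge CK^{3/2}\eta^{-3}$.*

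*Proof.* Work on a cube containing both supports. Give each directed edge out of $j$ the capacity $\alpha_j^2$. By (3) and Fact 2, there is a feasible flow $f$ whose net inflow at each $i$ is at least $\eta\alpha_i-\sigma_i$. After canceling cycles, we may assume that $f$ is acyclic.

Let $o_v$ be the outflow of $v$, and let $h_v$ be its inflow plus $\sigma_v$. Since $o_v\le3^d\alpha_v^2$,
$$h_v-o_v\ge\eta\alpha_v\ge\eta_0\sqrt{o_v},\qquad\eta_0=3^{-d}\eta.\tag{4}$$
It suffices to show that $h_v\le F:=\eta_0^2t^2$ for all $v$. Suppose not. In a topological order, let $v^*$ be the first vertex with $h_{v^*}>F$, and let $U$ be the set of earlier vertices. For $v\in U$, we have $\sqrt{o_v}\le\eta_0t$, so (4) gives $h_v\ge(1+1/t)o_v$.

Inject mass $\sigma_v$ at each vertex $v$. Mass at $v$ moves to $u$ with probability $f_{vu}/h_v$ and otherwise disappears. By induction in topological order, the total mass visiting $v$ is $h_v$. Let $\pi_v$ be the probability of reaching $v^*$ from $v$, taken to be zero if $h_v=0$. Every step on the way to $v^*$ starts in $U$. Therefore
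$$\pi_v\le w_v^2,\qquad w_v:=(1+1/t)^{-|v-v^*|/2}.$$
Summing over a partition into cubes of side $t$ gives
$$F<\sum_v\sigma_v\pi_v\le\sum_v\sigma_vw_v\le C\max_i\sigma(B(i,t)).\tag{5}$$
Under (a), this is a contradiction.

Now assume (b). Weights at neighboring vertices differ by a factor of at most $1+1/(2t)$, and all flow into $U$ comes from $U$. Hence
$$\sum_Uw_vh_v\le\sum_v\sigma_vw_v+\Big(1+\frac1{2t}\Big)\sum_Uw_vo_v.$$
Using (4), (5), and $o_v/t\le\eta_0\sqrt{o_v}$, we obtain $\sum_Uw_v\sqrt{o_v}\le CKt^2/\eta$.

Let $m_v=h_v\pi_v$ be the mass that visits $v$ and eventually reaches $v^*$. For $v\in U$, we have $m_v=\sum_uf_{vu}\pi_u\le2o_vw_v^2$. Thus
$$\sum_U\sqrt{m_v}\le CKt^2/\eta.\tag{6}$$

We next bound this sum from below. Take a dyadic integer $s$ with $3^dKs^2\le F/2$, and partition the lattice into cubes $Q$ of side $s$. The mass $M_Q$ that starts in $Q$ and reaches $v^*$ is at most $Ks^2$. At most $3^d$ cubes lie within distance $s$ of $v^*$, so the other cubes supply mass at least $F/2$.

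For each of those cubes, the mass $M_Q$ visits all $s$ shells $\{v:\operatorname{dist}(v,Q)=j\}$, $1\le j\le s$, at vertices of $U$. On each shell, $\sum_v\min(m_v,Ks^2)\ge M_Q$. Each vertex belongs to shells of at most $3^d$ cubes, so
$$\frac1s\sum_U\min(m_v,Ks^2)\ge\frac F{2\cdot3^d}.$$
For every $m\ge0$, the sum of $\min(m,Ks^2)/s$ over dyadic $s$ is at most $4\sqrt{Km}$. Summing over the admissible scales and using (6) shows that their number is at most $CK^{3/2}\eta^{-3}$. Their number is also at least $\log_2(\eta t/\sqrt K)-C$. This contradicts (b). ∎

Call a set of pixels *$(K,k,t)$-thin* if it has at most $Ks^k$ points in every $B(i,s)$ with $1\le s\le t$.

**Lemma 4.** *Suppose that $\|x^0\|_\infty\le2$ and that the defects of $x^0$ are $(K,k,t)$-thin, with $K\ge1$. The repair step returns an $\varepsilon$-solution if either*

- *$k=1$ and $t\ge CK\varepsilon^{-d-1}$, or*
- *$k=2$ and $t\ge\exp((K/\varepsilon)^C)$.*

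*Proof.* Both $\mathsf I-\mathsf G$ and soft thresholding are nonexpansive. Thus (1) is a $(1+t^{-2})^{-1}$-contraction. Its fixed point $x=x^0+\Delta$ satisfies
$$\mathsf G_i(x)=-\frac\varepsilon2n_i-t^{-2}\Delta_i,\qquad|n_i|\le1,\quad\langle n_i,\Delta_i\rangle=|\Delta_i|.\tag{7}$$

We compare $x$ with a random image $y$, used only in the analysis. Partition the lattice into cubes of side $\rho=\lceil C/\varepsilon\rceil$ with a uniformly random shift. Set $y=x^*$ on cubes containing a defect, and $y=x^0$ on the others.

If $B(i,1)$ lies in one cube, then $|\mathsf G_i(y)|\le\varepsilon/8$. The opposite event has probability at most $2d/\rho$, and $|\mathsf G_i(y)|\le3^{1+d/2}$ always holds by (2). Hence $\mathbb E|\mathsf G_i(y)|\le\varepsilon/4$.

Let $V$ be the $\rho$-neighborhood of the defects, and put $a_i=|\Delta_i|+3\cdot\mathbf1_V(i)$. We have $|x_i^0-y_i|\le3\cdot\mathbf1_V(i)$ and $|x_i-y_i|\le a_i$. By (7) and $t^{-2}\le\varepsilon$,
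$$\begin{aligned}\mathbb E\langle\mathsf G_i(x)-\mathsf G_i(y),x_i-y_i\rangle&\le-\frac\varepsilon2|\Delta_i|+\Big(\frac{3\varepsilon}2+\frac9{4t^2}\Big)\mathbf1_V(i)+\frac\varepsilon4a_i\\&\le-\frac\varepsilon4a_i+6\varepsilon\mathbf1_V(i).\end{aligned}$$
Lemma 1 now gives, for every finite $B$,
$$\frac\varepsilon4\sum_Ba_i\le6\varepsilon|V\cap B|+\sum_{\partial B}a_i^2.$$
Apply this inequality to $B^+$. Every point of $\partial(B^+)$ is within distance one of $B^+\setminus B$. We obtain (3) with
$$\alpha_i=\Big(\sum_{j\in B(i,1)}a_j^2\Big)^{1/2},\qquad\sigma_i=6\varepsilon|V\cap B(i,1)|,\qquad\eta=3^{-d}\varepsilon/4.$$

Since $t>\rho$, thinness implies $\sigma(B(i,s))\le CK\varepsilon^{1-d}(s+\rho)^k$ for $1\le s\le t$. If $k=1$, Lemma 3(a) applies. If $k=2$, Lemma 3(b) applies with $CK\varepsilon^{-d-1}$ in place of $K$.

In both cases $\|\Delta\|_\infty\le\varepsilon t^2/4$, so (7) gives $\|\mathsf G(x)\|_\infty\le3\varepsilon/4$. By Lemma 2, the computed iterate is within $3^{-d/2}\varepsilon/4$ of $x$ at every pixel. The claim follows from (2). ∎

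We can now prove Theorem 1. A one-dimensional image is a special two-dimensional image, so take $d=2$. The clipping iteration is a contraction, and its fixed point $u$ satisfies
$$\mathsf G_i(u)=-u_i/t-n_i.$$
Here $n_i$ is a nonnegative multiple of $u_i$ that vanishes unless $|u_i|=2$. Since $|x_i^*|\le1$,
$$\langle\mathsf G_i(u),u_i-x_i^*\rangle\le\frac1{4t}-|n_i|.$$
Lemma 1, applied to $u$ and $x^*$, gives $\sum_{j\in B(i,s)}|n_j|\le Cs$ for $1\le s\le t$.

Lemma 2 and (2) give $\|\mathsf G(x^0)-\mathsf G(u)\|_\infty\le\varepsilon/16$. Since $2/t\le\varepsilon/32$, every defect $i$ of $x^0$ has $|n_i|\ge\varepsilon/32$. The defects are therefore $(C/\varepsilon,1,t)$-thin, and Lemma 4 applies with $t=\lceil C\varepsilon^{-4}\rceil$. There are $O(t^2\log t)$ passes, and each increases the halo by at most one. ∎

### B.2 Proof of Theorem 2

We show that blending leaves an $(\varepsilon^{-C},d-2,t)$-thin set of defects, with $C$ independent of $t$.

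**The set $Z$.** Fix $B(i,s)$ with $1\le s\le t$. At most $11^d$ centers $a$ lie within $5t$ of $i$. Each corresponding $u^a$ has zero residual on $B(i,s+1)$.

Let $\lambda$ be a probability vector on these centers. Apply Lemma 1 to $u^\lambda$ and $u^a$ on $B(i,s+1)$, and average with weights $\lambda_a$. The left side vanishes because $\sum_a\lambda_a(u^\lambda-u^a)=0$. Thus
$$\sum_{j\in B(i,s)}|\mathsf G_j(u^\lambda)|^2\le Cs^{d-1}.$$
Take a $c\varepsilon$-net of these probability vectors in $\ell_1$, of size at most $\varepsilon^{-C}$. By (2), each $j\in Z\cap B(i,s)$ has $|\mathsf G_j(u^\lambda)|>\varepsilon/32$ for some $\lambda$ in the net. Hence $Z$ is $(\varepsilon^{-C},d-1,t)$-thin.

**The cuts.** Let $1\le s\le t/4$ be an integer. The edges meeting $B(i,2s)$ have total weight at most
$$CW^d\,|Z\cap B(i,2s+W)|\le\varepsilon^{-C}s^{d-1}.$$
The edge boundaries of $B(i,s),\dots,B(i,2s)$ are disjoint. One of these cubes, say $B'$, therefore has boundary weight at most $\varepsilon^{-C}s^{d-2}$.

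For each $a$, either $B'\subset B(a,3t)$ or $B'$ misses $B(a,t)$. Thus $\Omega_a\cup B'$ or $\Omega_a\setminus B'$ is admissible in Step 3. This competitor cuts no edge inside $B'$, and it creates new cut edges only on the boundary of $B'$. By minimality, the cut edges of $\Omega_a$ inside $B(i,s)$ have weight at most $\varepsilon^{-C}s^{d-2}$.

**The defects.** For neighboring pixels, $\|\varphi(i)-\varphi(j)\|_1\le C/W$. By (2) and the choice of $W$,
$$|\mathsf G_i(x^0)-\mathsf G_i(u^{\varphi(i)})|\le\varepsilon/16.$$
The vector $\varphi(i)$ is supported in $B(i,4t)$. So a defect $i$ lies in $Z$, and the labels on $B(i,W)$ are not all equal. It therefore contributes one unit of weight to a cut edge of some $\Omega_a$ inside $B(i,W)$.

Only a bounded number of sets $\Omega_a$ meet a cube of radius $t$. The cut estimate at radius $s+W$ thus bounds the number of defects in $B(i,s)$ by $\varepsilon^{-C}s^{d-2}$ for $s\le t/8$. Covering by smaller cubes extends the bound to $s\le t$.

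Lemma 4 now applies with $t=\lceil\varepsilon^{-C}\rceil$ for $d=3$, and with $t=\lceil\exp(\varepsilon^{-C})\rceil$ for $d=4$. Steps 1–4 have halo $O(t)$, and repair adds $O(t^2\log t)$. ∎

### B.3 Proof of Theorem 3

We construct an inpainting problem in which a local method must create an interface inside the missing region. The denoiser detects this interface and reports it to a distant pixel. We first show that the report survives small losses, whatever the shape of the interface.

Put $m=d-1\ge3$. For a function $v$ on $\mathbb Z^m$, write $|\nabla v|(p)=\max_j|v(p+e_j)-v(p)|$. Intervals below contain only integers.

**Lemma 5.** *Let $N=2^K\ge8$, and let $S\subset[N/4,3N/4)^m$ satisfy $|S|\ge\frac12(N/4)^m$. Given $\delta_1,\dots,\delta_K>0$, define numbers on the dyadic subcubes of $[0,N)^m$ by*
$$Y_{\{p\}}=|\nabla\mathbf1_S|(p),\qquad Y_Q=\Big(\Big(\sum_{Q'\text{ child of }Q}Y_{Q'}^2\Big)^{1/2}-\delta_k2^k\Big)_+,$$
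*where $Q$ has side $2^k$. If*
$$\sum_{k=1}^K\big(\delta_k^2\,2^{(3-m)k}\big)^{1/3}\le c,\tag{8}$$
*then $Y_{[0,N)^m}\ge cN^{(m-1)/2}$.*

*Proof.* Set $\eta_k=(4m3^m\delta_k^22^{(3-m)k})^{1/3}$. By (8), we may take $\sum_k\eta_k$ to be as small as needed. At level $k$, abbreviate $s=2^k$ and $\eta=\eta_k$.

Let $\mu_0=|\nabla\mathbf1_S|$. Obtain $\mu_k$ by scaling $\mu_{k-1}$ on each dyadic cube $Q$ of side $s$ so that $\mu_k(Q)=Y_Q^2$. The inequality
$$(\sqrt E-\delta_ks)_+^2\ge(1-\eta)E-\delta_k^2s^2/\eta$$
shows that $\mu_k\ge(1-\eta)\mu_{k-1}-\nu$. Here $\nu\ge0$ has mass at most $\delta_k^2s^2/\eta$ in each such cube.

Let $\phi_k$ be the uniform distribution on $[0,s)^m$. Put $\rho_k=\mu_k*\phi_1*\cdots*\phi_k$ and $\bar\rho=\rho_{k-1}*\phi_k$. The kernel $\phi_1*\cdots*\phi_k$ is bounded by $s^{-m}$ and supported in a cube of side $2s$. Therefore
$$\rho_k\ge(1-\eta)\bar\rho-\frac{3^m\delta_k^2s^{2-m}}\eta=(1-\eta)\bar\rho-\frac{\eta^2}{4ms}.\tag{9}$$

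Next define $v_0=\mathbf1_S$. Given $v_{k-1}$, set $\bar v=v_{k-1}*\phi_k$, and let $v_k$ be $(\bar v-2\eta)/(1-4\eta)$ clipped to $[0,1]$. We claim that, pointwise,
$$\mathcal E_k(v_k):=\max\Big\{|\nabla v_k|,\frac{v_k(1-v_k)}{m2^k}\Big\}\le A_k\rho_k,\tag{10}$$
where $A_k=\prod_{1\le j\le k}[(1-2\eta_j)(1-4\eta_j)]^{-1}\le2$. This holds for $k=0$.

For the induction step, consider a $[0,1]$-valued function $v$ on a cube of side $s$. Its variance is at most half the mean absolute difference between two independent points. Changing one coordinate at a time bounds this by $ms/2$ times the mean of $|\nabla v|$. Hence
$$\bar v(1-\bar v)\le\big(v_{k-1}(1-v_{k-1})\big)*\phi_k+\frac{ms}2|\nabla v_{k-1}|*\phi_k.$$
Together with $|\nabla\bar v|\le|\nabla v_{k-1}|*\phi_k$, this gives $\mathcal E_k(\bar v)\le A_{k-1}\bar\rho$. There are two cases at each point.

- If $\mathcal E_k(\bar v)<\eta/(2ms)$, then $\bar v$ and its forward neighbors lie within $2\eta$ of the same endpoint of $[0,1]$. Thus $\mathcal E_k(v_k)=0$.
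- Otherwise $\bar\rho\ge\eta/(4ms)$, and (9) gives $\rho_k\ge(1-2\eta)\bar\rho$. The map from $\bar v$ to $v_k$ moves values away from $1/2$ and is $(1-4\eta)^{-1}$-Lipschitz. Thus $\mathcal E_k(v_k)\le\mathcal E_k(\bar v)/(1-4\eta)$.

This proves (10). All the functions $v_k$ and $\bar v$ are supported in $[0,3N)^m$, and $v_k\ge\bar v-2\eta_k$. Consequently,
$$\sum_pv_K(p)\ge|S|-2(3N)^m\sum_k\eta_k\ge|S|/2.$$
Summing along coordinate lines gives $\sum_p|\nabla v_K|(p)\ge|S|/(6N)$. By (10),
$$Y_{[0,N)^m}^2=\sum_p\rho_K(p)\ge\frac{|S|}{12N}.\qquad∎$$

**The instances.** From now on, $\varepsilon$ denotes the absolute tolerance for $\|\mathsf G(x)\|_\infty$. This differs from the tolerance in the theorem by a factor of $8$.

Let $N=2^{qJ}\ge8$, with integers $q,J$ chosen below, and write a pixel as $(p,z)\in[0,N)^m\times[0,N)$. Its channels are $a,u_0,\dots,u_m,w_0,\dots,w_m$. Set $\kappa=1/3$. Primes denote the output of the denoiser, which is defined with zero padding by
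$$\begin{aligned}a'(p,z)&=a(p,z+1),\qquad u_j'=0\quad(0\le j\le m),\\w_0'(p,z)&=d^{-1/2}\operatorname{dist}\Big(\big(u_0(p+e,z)\big)_{e\in\{0,e_1,\dots,e_m\}},\ \{\mathbf0,\kappa\mathbf1\}\Big),\\w_j'(p,z)&=\Big(\big(w_j(p+e_j,z)-5\varepsilon\big)_+^2+\big(u_j(p,z)-5\varepsilon\big)_+^2\Big)^{1/2}\quad(1\le j\le m).\end{aligned}$$
Each entry of $u_0$ feeds at most $d$ outputs, through $d^{-1/2}$-Lipschitz functions. Every other entry feeds at most one output, through a $1$-Lipschitz function. The denoiser is therefore convolutional and nonexpansive.

A *tap* from an entry $v$ to an entry $u$ is a term $(v-u)^2/2$ in $g$. Put $s_z=2^{qz}$. We use the following taps.

1. From $a(p,0)$ to $u_0(p,0)$, for every $p$.
2. From $w_0(p,0)$ to $u_1(p,0)$, for $p\in[0,N-1)^m$.
3. From $w_j(p,z)$ to $u_{j+1}(p,z)$, for $1\le j\le m$ and $0\le z<J$, whenever $s_{z+1}$ divides $p_1,\dots,p_j$ and $s_z$ divides the other coordinates. Here $u_{m+1}(p,z)$ means $u_1(p,z+1)$.

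The two residuals at a tap are $2v-u-v'$ and $2u-v$. If both are at most $\varepsilon$ in absolute value, then
$$|u-\kappa v'|\le2\varepsilon,\qquad\text{and}\qquad|v|\le\varepsilon\ \text{ if }v'=0.\tag{11}$$

For case (c), set $\kappa=1$ and implement the taps in the denoiser instead of in $g$. That is, put $u'=v$ and replace $v$ by zero wherever else it was an input. The denoiser remains nonexpansive, and (11) still holds.

Finally, choose a bit $\beta\in\{0,1\}$. The *full* instance adds $(a(p,z)-\beta)^2/2$ to $g$ for every $p$ and every $z\ge1$, with $2\beta$ in place of $\beta$ at $z=N-1$. The *hole* instance omits these terms on $[N/4,3N/4)^m\times[0,N/2)$. This gives four instances.

The terms of $g$ involve disjoint entries, so $L=2$ is valid. Each instance has a zero with
$$a(p,z)=\beta\quad(z\ge1),\qquad a(p,0)=\tfrac12(1+\kappa)\beta,\qquad u_0(p,0)=\kappa\beta.$$
Its other entries vanish, except for untapped boundary entries of $w_0$, which are at most $1$. Thus $R=2$ is valid.

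Suppose that a deterministic method with halo less than $N/8$ succeeds on all four instances. We call the entry $u_1(0,J)$ the *root*.

**The root is small in the full instances.** On a fully observed column, the residual equations give $|a(p,N-1)-\beta|\le\varepsilon/2$ and
$$|a(p,z)-\beta|\le\tfrac12\big(|a(p,z+1)-\beta|+\varepsilon\big)\qquad(1\le z<N-1).$$
Hence $|a(p,1)-\beta|\le\varepsilon$, and (11) gives
$$|u_0(p,0)-\kappa\beta|\le3\varepsilon.\tag{12}$$
In a full instance, every tapped $w_0'(p,0)$ is therefore at most $3\varepsilon$, so $u_1(p,0)\le5\varepsilon$. Untapped entries of the channels $u_j$ are at most $\varepsilon$.

Now use induction in increasing $z$, increasing $j\ge1$, and decreasing $p_j$. Both inputs of each $w_j'$ are at most $5\varepsilon$, so $w_j'=0$. Then $|w_j|\le\varepsilon$, and any entry tapped from it is at most $2\varepsilon$. In particular, the root is at most $2\varepsilon$.

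**One hole instance contains an interface.** For $p\in[3N/8,5N/8)^m$, the window of $(p,0)$ lies inside the hole. The output $u_0(p,0)$ is therefore the same in both hole instances. Define
$$S=\{p:u_0(p,0)<\kappa/2\}\ \text{ if }\beta=1,\qquad S=\{p:u_0(p,0)\ge\kappa/2\}\ \text{ if }\beta=0.$$
For one value of $\beta$, we have $|S|\ge\frac12(N/4)^m$. Fix that instance. For small $\varepsilon$, (12) implies $S\subset[N/4,3N/4)^m$.

If $|\nabla\mathbf1_S|(p)=1$, the patch defining $w_0'(p,0)$ has entries on both sides of $\kappa/2$. Its distance from $\{\mathbf0,\kappa\mathbf1\}$ is at least $\kappa/2$. By (11),
$$u_1(p,0)\ge b_0:=\kappa^2/(4\sqrt d).$$

**The root is large in that instance.** If $w_j(p+e_j,z)$ is untapped, the definition of the denoiser gives
$$w_j'(p,z)\ge\big(w_j'(p+e_j,z)^2+u_j(p,z)_+^2\big)^{1/2}-11\varepsilon.$$
The same bound without the first square always holds. Iterating along a line and using (11), we obtain at each tap of the third kind
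$$u_{j+1}(p,z)\ge\kappa\Big(\sum_{0\le i<s_{z+1}}u_j(p+ie_j,z)_+^2\Big)^{1/2}-C\varepsilon s_{z+1}.$$
Let $Q$ be a dyadic cube of side $s_{z+1}$ with lowest corner $p$. Each of the $m$ stages has at most $2^{qm}$ taps in $Q$. Composing them gives
$$u_1(p,z+1)\ge\kappa^m\Big(\sum_{p'\in Q\cap s_z\mathbb Z^m}u_1(p',z)_+^2\Big)^{1/2}-C\varepsilon2^{qm}s_{z+1}.\tag{13}$$

Define $Y$ as in Lemma 5, with $K=qJ$ and
$$\delta_k=C\varepsilon2^{qm}\kappa^{-m\lceil k/q\rceil}.$$
The subtractions at levels not divisible by $q$ can only decrease $Y$. Induction using (13) therefore gives $u_1(p,z)_+\ge b_0\kappa^{mz}Y_Q$ for the dyadic cube $Q$ of side $s_z$ with corner $p$. Whenever (8) holds, the root is at least
$$c\,\kappa^{mJ}N^{(m-1)/2}.\tag{14}$$

We choose the parameters as follows, with $\varepsilon$ sufficiently small.

- **Case (a).** Here $m\ge4$. Fix $q$ with $3^{2m/q}\le\sqrt2$. Then $\delta_k^22^{(3-m)k}\le C\varepsilon^22^{-k/2}$, so (8) holds for every $J$.
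- **Case (b).** Here $m=3$. Take $q=J=\lfloor c\log(1/\varepsilon)\rfloor$, so that $\delta_k\le C\sqrt\varepsilon$. The sum in (8) is $O(q^2\varepsilon^{1/3})$, which is small.
- **Case (c).** Here $m=3$ and $\kappa=1$. Take $q=1$ and $J=\lfloor c\varepsilon^{-2/3}\rfloor$. The sum in (8) is $O(J\varepsilon^{2/3})$, which is small.

In each case, (14) is bounded below by a positive constant, and hence exceeds $2\varepsilon$. But the window of the root misses the hole. The method must give the root the same value as in the full instance with the same $\beta$, where it is at most $2\varepsilon$. This is a contradiction.

For a randomized method, the argument applies to every seed. One of the four instances therefore has failure probability at least $1/4$. ∎

### B.4 Proof of Proposition 1

Take the standard planar H-tree. It is a subdivided complete binary tree in the grid, with $4^j$ leaves, all at the same path distance $\ell=\Theta(2^j)$ from the root. At each nonleaf tree vertex, let $\mathsf D$ return the sum of the children's values divided by the square root of their number. Let it return zero elsewhere. This map is linear, local, and nonexpansive. Take $x^*=0$, and let $x^0$ be the indicator of the leaves.

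With zero delay, Async-RED subtracts $\gamma\mathsf G(x^k)$ on one uniformly random block. Put $\theta=\gamma/b$. By linearity, $\mathbb Ex^k=((1-\theta)\mathsf I+\theta\mathsf D)^kx^0$. The value of $\mathsf D^nx^0$ at the root is $2^j$ for $n=\ell$ and zero otherwise. Thus
$$\mathbb E\,\mathsf G_{\rm root}(x^k)=\frac{2^j(P_k-P_{k+1})}{\theta^2},\qquad P_k=\binom k\ell\theta^{\ell+1}(1-\theta)^{k-\ell}.$$

The sequence $P_k$ is a negative binomial distribution with variance at most $(\ell+1)/\theta^2$. By Chebyshev's inequality, its maximum $M$ is at least $c\theta/\sqrt\ell$. The maximum is attained at an index at least $\ell/\theta-1$.

Since the probabilities sum to one, they fall to $M/2$ or below within $\lceil2/M\rceil$ further steps. Some decrement is therefore at least $M^2/6$. At that index, $\mathbb E\,\mathsf G_{\rm root}(x^k)\ge c$ and $k/b\ge\ell/\gamma-1$. Taking $j$ large proves the claim. ∎

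## C Background on Cocoercivity and Flows

**Fact 1** ([3, Lemma 1], adapted there from [7]). Under Assumption 1,
$$\langle\mathsf G(x)-\mathsf G(y),x-y\rangle\ge\frac{\|\mathsf G(x)-\mathsf G(y)\|^2}{L+2\tau}.$$
An operator satisfying this inequality with denominator $1$ is called $1$-cocoercive. In that case, $\mathsf G$ and $\mathsf I-\mathsf G$ are both nonexpansive.

**Fact 2** (Gale [18]). Consider a finite directed graph with nonnegative capacities and real demands $b_i$. There is a nonnegative flow within the capacities, with net inflow at least $b_i$ at every vertex, if and only if the following holds: for every vertex set $B$, the demand $\sum_{i\in B}b_i$ is at most the total capacity of the edges entering $B$.
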